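# Recovering Communities You Have Barely Seen: A Sharp Threshold for Overlapping Cliques

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jagabathula, Mishra and Gollapudi model related search queries as overlapping cliques of size $K$, and ask when the cliques can be reconstructed after each edge is kept with probability $p$. Their guarantee needs $p>1/4$. We determine the threshold. Suppose that degrees are $O(K)$, that each clique has a vertex of its own, and that every vertex outside a clique misses at least $(1-f)K$ of its members. Then almost all cliques can be recovered exactly, in polynomial time, once $p\ge(1+\zeta)\ln K/((1-f)K)$ for a fixed $\zeta>0$. With $1-\zeta$ in place of $1+\zeta$, no algorithm succeeds. The overlap pattern is arbitrary and unknown, the cliques may have unequal sizes, and the threshold does not depend on their number. The guarantee survives an adversary who inspects the sample and restores any deleted edges. For $p=o(1)$, the expected number of errors also decays with the optimal exponent.

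**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph algorithms

**General Terms:** Algorithms, Theory

**Keywords:** query communities, overlapping cliques, semirandom models, sharp thresholds

## 1. INTRODUCTION

A search log reveals very few of the relationships among queries. Any two names of snakes are related, but most such pairs never occur in the same session. Jagabathula, Mishra and Gollapudi [12] call a set of pairwise related queries a *query community*, and they treat the log as a random sample of the related pairs. They give a procedure that reconstructs communities from a constant fraction of these pairs. This paper asks how small the sample can be.

As a running example, take a community of snakes and a community of programming languages, which share queries such as {python}. Three difficulties appear when the sample is sparse. First, {cobra} and {viper} will usually have no observed neighbor in common, so shared neighbors cannot restore the edge between them. Second, logs are not uniform. A popular outsider such as {java} may have more observed edges into the snake community, through the shared queries, than a rare member has. Third, several communities together can create a large clique that is not a community.

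We handle the first difficulty by densifying the graph with a semidefinite program. For the second, we ask whether a query's edges into a community can be *explained* by other communities. An edge from {java} to {python} can be, while an edge from {cobra} to {viper} cannot. Since the other communities are known only approximately, all estimates have to be repaired together. For the third, we carry the false cliques through this repair, show that they do no harm, and discard them at the end.

**Contributions:** The main theorem of [12] concerns cliques of size $K$ with overlap parameter $f$, degrees at most $dK$, and at most $hK$ outside neighbors per clique. It gives recovery of most cliques when
$$p>\frac{1}{(1+\Delta)(2-f-3\varepsilon)},\qquad \Delta=\frac{1-p}{d}-\frac{f(1-f+h)}{2-f}. \tag{1}$$
For every fixed $f$ and $d$, we replace (1) by
$$p\ge (1+\zeta)\,\frac{\ln K}{(1-f)K},$$
where $\zeta>0$ is any constant. We prove that the constant $1/(1-f)$ is optimal. The parameter $h$ disappears, as does the requirement of equal sizes, and we bound false outputs as well as missed communities. Edges may be kept with arbitrary unknown probabilities that are at least $p$, and deleted edges may be restored adversarially. This addresses the question of non-uniform deletion raised in [12].

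## 2. RELATED WORK

We group earlier results by what they assume about the overlaps and the sampling.

**Worst-Case Overlaps:** The procedure of [12] relies on the $(\alpha,\beta)$-clustering algorithm of Mishra et al. [14]. Arora et al. [5] and Balcan et al. [6] list dense, arbitrarily overlapping communities under a gap condition. Arora et al. also treat sparser communities, under stronger assumptions, by exploring two-hop neighborhoods. At our sampling rate, such a neighborhood typically has only polylogarithmically many vertices. These papers allow edges that belong to no community, whereas we follow [12] in excluding them.

**Random or Structured Overlaps:** Abbe and Sandon [1] find the exact recovery threshold of the general stochastic block model, and they handle overlaps by making each membership pattern a block. Theirs is the closest sharp result, and its divergence yields the constant $1/(1-f)$ for two overlapping cliques. It assumes a fixed number of blocks, each of linear size, with edge probabilities determined by the blocks. In our setting the number of patterns is unbounded, and a pattern may be held by a single vertex. Moreover, $K$ may be arbitrarily small compared with the number $n$ of vertices.

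Anandkumar et al. [4] assume random mixed memberships. Göbel et al. [10] robustly recover randomly placed overlapping cliques of size $\gg\sqrt{n\log n}$. Kapralov et al. [13] recover the coordinate cuts of a subsampled hypercube.

**Monotone Adversaries:** Our adversary is of the kind studied by Feige and Kilian [9]. For disjoint communities, semidefinite programs reach the exact recovery threshold against it [2, 16]. Such robustness is not automatic, since a monotone adversary can shift the threshold for partial recovery [15]. Cheng and Ge [8] study the corresponding model for matrix completion. We know of no earlier sharp threshold for worst-case overlaps, with or without an adversary.

**Techniques:** Our densification is a form of max-norm matrix completion [18], analyzed in the spirit of [11]. Describing a community by a few sampled members is an idea from [5, 6]. Following a rough solution with a cleanup phase is standard [1, 3], and shrinking an error set through expansion recalls the decoding of expander codes [17]. The lower bounds adapt the usual isolated-vertex argument. The main new ingredient is the explanation program of Algorithm 2, together with its analysis in the presence of false cliques.

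## 3. QUERY COMMUNITIES

This section sets out the model and then the algorithm.

**Defining a family of communities:** Let $\mathcal C$ be a family of sets, called communities, that cover a set $V$ of $n$ vertices. The graph $G$ joins two vertices when they share a community, and it has a loop at every vertex. We write $\Gamma(v)$ for the neighborhood of $v$ in $G$.

**Definition 1.** *Let $0<f<1$ and $d\ge1$. We call $\mathcal C$ an $(f,d,K)$-family if:*

- *(A1) $|C|\ge K$ for every community $C$, and $|\Gamma(v)|\le dK$ for every vertex $v$;*
- *(A2) $|C\setminus\Gamma(v)|\ge(1-f)K$ for every community $C$ and every $v\notin C$;*
- *(A3) every community has a private vertex, which lies in no other community.*

For communities of size $K$, (A2) says that each is an $(\alpha,1)$-cluster with $\alpha=f$. In [12], $f$ is introduced as a bound on pairwise intersections, and the analysis then takes $\alpha=f$. We state the latter as a hypothesis, because a pairwise bound alone does not permit recovery (Proposition 1 in Appendix A). Condition (A3) is taken from [12]. Note that $|\mathcal C|\le n\le dK|\mathcal C|$.

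**False cliques:** Take three disjoint sets of size $K/3$, and extend the union of each two to a community by adding $K/3$ private vertices. This gives a $(2/3,5/3,K)$-family. The union of the three original sets is a maximal $K$-clique satisfying the inequality in (A2), yet it is not a community. Thus maximal cliques need not be communities, contrary to Theorem 3 of [12], and we do not use that statement.

**Deletion Model:** We extend random deletion as follows.

**Definition 2.** *The sample $\hat G$ keeps each non-loop edge of $G$ independently with probability $p$. An observation is any graph $H$, containing all loops, with $\hat G\subseteq H\subseteq G$.*

The observation may be chosen with full knowledge of $\mathcal C$ and $\hat G$. Restoring no edges gives the model of [12]. By coupling, the definition also covers keeping each edge $e$ independently with probability $p_e\ge p$.

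**The Recovery Algorithm:** The algorithm is given $H$ and $K$, but not $p$. Put $g=1-f$. The constants $\gamma,m,\rho,m_1,c,\epsilon,k$ are fixed in Appendix B.

Let $\mathcal X$ be the set of symmetric matrices $X\in[0,1]^{V\times V}$ such that:

- $X_{uv}=1$ for every edge $uv$ of $H$;
- every row sum is at most $dK$;
- $X_{uv}=\langle\phi_u,\psi_v\rangle$ for some vectors $\phi_u,\psi_v$ of squared norm at most $2^m$.

These are semidefinite constraints. Appendix A shows that the adjacency matrix of $G$ satisfies them.

---
**Algorithm 1** Densifying and Listing Candidates

**Input:** Observation $H$, size $K$. **Output:** A list $\mathcal L$ of vertex sets.

1. Find any $X^0\in\mathcal X$. For each $u\in V$, form the *window* $W_u=\{v:X^0_{uv}\ge1/2\}$.
2. For each window $W$, let $X^W$ minimize $\sum_{u,v\in W}X_{uv}$ over $\mathcal X$. Let $G_W$ join $u,v\in W$ when $X^W_{uv}\ge1/2$.
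3. For each window $W$ and each tuple in $W^k$, let $F$ be the common neighborhood of the tuple in $G_W$. Call $F$ a *candidate* if:
   - (F1) $|F|\ge(1-\gamma)K$;
   - (F2) at most $\epsilon^2K^2$ ordered pairs in $F$ are nonadjacent in $G_W$;
   - (F3) some $X\in\mathcal X$ has $\sum_{v\notin F}\big((g-\gamma)K-\sum_{x\in F}(1-X_{vx})\big)_+\le\epsilon^2K^2$.
4. Let $\mathcal L$ be a maximal collection of candidates whose pairwise symmetric differences have size greater than $2\epsilon K$. Label each member with a window that produced it.
---

Here $z_+=\max(z,0)$. Conditions (F2) and (F3) test that $F$ is nearly a clique and nearly satisfies (A2).

A *partial cover* of $F\in\mathcal L$ is a collection $t\subseteq\mathcal L$ of at most $m$ sets with
$$\Big|F\setminus\bigcup_{E\in t}E\Big|\ge(g-4\gamma)K.$$
The second algorithm keeps an estimate $S_F$ for each $F\in\mathcal L$. A vertex is left out of $S_F$ if a partial cover explains its edges into $S_F$. Because the estimates contain errors, the program may pay to disregard some endpoints of these edges.

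---
**Algorithm 2** Repairing the Candidates

**Input:** $H$, $K$, $\mathcal L$. **Output:** A family of vertex sets.

1. Set $S_F=F$ for all $F\in\mathcal L$.
2. Repeat the following for $n$ rounds, updating all estimates simultaneously.
   - Let $Q$ be the set of vertices that lie in $S_F$ for more than $2m_1$ members $F$. Write $S(t)=\bigcup_{E\in t}S_E$.
   - For each $F$, solve the linear program below. Its variables lie in $[0,1]$ and are indexed by $v\in V$, $x\in S_F$ and the partial covers $t$ of $F$.
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_va_v+c\sum_xs_x\\ \text{subject to}\quad&\textstyle a_v+\sum_ty_{v,t}=1&&\text{for all }v,\\ &s_x=1&&\text{for }x\in S_F\cap Q,\\ &\textstyle s_x\ge\sum_{t:\,x\notin S(t)}y_{v,t}&&\text{for all edges }vx\text{ of }H\text{ with }x\in S_F.\end{aligned}$$
   - Let $T=\{v:a_v\ge1/2\}$. If $\|s\|_1>\rho K$ or $|T\setminus F|>\rho K$, *reset* $S_F$ to $F$. Otherwise replace $S_F$ by $T$.
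3. Output each $S_F$ that contains some vertex together with all of its $H$-neighbors.
---

Since $|\mathcal L|\le n^{k+1}$, all the programs have polynomial size. We treat the semidefinite programs as solved exactly. Solving them to additive accuracy $n^{-10}$, which takes polynomial time, changes the matrix estimates below by $o(1)$, and each use of those estimates has room for this.

## 4. ANALYSIS OF THE PROCEDURE

Let $\mathrm{err}(H)$ be the number of communities that are not output, plus the number of output sets that are not communities. A set that is wrong in a single vertex counts as an error.

To see what to expect, consider two cliques of size $K$ that share $fK$ vertices. For an unshared vertex, edges into the shared part say nothing about which clique contains it. Only its roughly $(1-f)K$ other edges are informative, and all of them are deleted with probability about $e^{-(1-f)pK}$. Our main theorem says that, to first order in the exponent, no overlap pattern and no adversary creates a greater obstacle.

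**Theorem 1.** *Fix $f\in(0,1)$, $d\ge1$ and $\xi>0$. There is a $K_0$ such that, for every $(f,d,K)$-family with $K\ge K_0$ and every $p\ge(\ln K)/K$, Algorithms 1 and 2 run in time polynomial in $n$ and satisfy*
$$\mathbb E\Big[\max_{\hat G\subseteq H\subseteq G}\mathrm{err}(H)\Big]\le n\,e^{-(1-f-\xi)pK}.$$

Taking $\xi=(1-f)\zeta/(2+2\zeta)$ and using $n\le dK|\mathcal C|$ gives a guarantee in the form used in [12].

**Corollary 1.** *Fix $f$, $d$ and $\zeta>0$, and let $K$ be large. If*
$$p\ge(1+\zeta)\frac{\ln K}{(1-f)K},$$
*then in expectation at least a $1-\delta$ fraction of the communities are output exactly, and at most $\delta|\mathcal C|$ other sets are output, where $\delta=dK^{-\zeta/2}$. If the condition holds with $\ln n$ in place of $\ln K$, then with probability at least $1-n^{-\zeta/2}$ the output equals $\mathcal C$ for every observation.*

For fixed $f$, the gain $\Delta$ in (1) is positive only when $d<(2-f)/(f(1-f))$. Fixing $d$ therefore covers the entire range in which (1) improves on clustering without densification.

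The next theorem shows that the threshold and the exponent are both optimal. It applies to algorithms with unlimited running time, even when no edge is restored.

**Theorem 2.** *Fix $f\in(0,1)$ and $d>2-f$, and let $K\to\infty$.*

*(a) Fix $\zeta\in(0,1)$ and let $p\le(1-\zeta)\ln K/((1-f)K)$. For every algorithm that outputs at most $2^{K^{\zeta/3}}$ sets, there is an $(f,d,K)$-family of two $K$-sets on which it outputs neither community, with probability $1-o(1)$.*

*(b) Fix $\xi>0$ and let $\ln K/((1-f)K)\le p=o(1)$. For each large $K$ there are arbitrarily large $n$ such that every algorithm has $\mathbb E[\mathrm{err}(\hat G)]\ge ne^{-(1-f+\xi)pK}$ on some $(f,d,K)$-family with $n$ vertices.*

The condition $d>2-f$ just leaves room for two cliques with overlap $fK$. Both theorems are proved in Appendix B.

## 5. CONCLUSIONS & FUTURE WORK

A query needs only about $(\ln K)/(1-f)$ observed relationships within a community of size $K$ for almost all communities to be recovered exactly. Two overlapping cliques already form a hardest instance.

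Several questions remain. Our $K_0$ and the exponent of the running time are large, so a practical algorithm at the threshold is still missing. We do not know how the threshold behaves when $d$ grows quickly with $K$, or when $f$ tends to 1. It would also be useful to tolerate observed edges between unrelated queries.

## APPENDIX

## A. THE STRUCTURE OF A FAMILY OF COMMUNITIES

Put $\theta=1-g/d$. By (A1) and (A2), a vertex outside a community is adjacent to at most a $\theta$ fraction of it.

**Theorem 3.** *There is an integer $m=m(f,d)$ such that each vertex of an $(f,d,K)$-family lies in at most $m$ communities. With this $m$, the adjacency matrix of $G$ belongs to $\mathcal X$.*

*Proof.* Choose $j$ with $d\theta^j\le g/2$. Fix a vertex $v$ and a community $C\ni v$. A uniform tuple from $C^j$ has, in expectation, at most $gK/2$ common neighbors in $\Gamma(v)\setminus C$. Hence at least $K^j/2$ of these tuples have fewer than $gK$ such neighbors.

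No such tuple lies in another community $D\ni v$. Otherwise all of $D\setminus C$ would be common neighbors, and (A2), applied to $D$ and a private vertex of $C$, gives $|D\setminus C|\ge gK$. There are at most $(dK)^j$ tuples in $\Gamma(v)^j$, so $m=\lceil2d^j\rceil$ works.

For the factorization, index coordinates by the nonempty subfamilies $\mathcal S\subseteq\mathcal C$. If every member of $\mathcal S$ contains $u$, put $\phi_u(\mathcal S)=1$ and $\psi_u(\mathcal S)=(-1)^{|\mathcal S|+1}$. Otherwise put both equal to 0. The squared norms are below $2^m$, and inclusion-exclusion gives $\langle\phi_u,\psi_v\rangle=G_{uv}$. The other constraints of $\mathcal X$ are immediate. □

**Proposition 1.** *Suppose that (A2) is replaced by the requirement that distinct communities share at most $fK$ vertices. For large $K$, there are two such families, each consisting of $\lceil2/f\rceil+1$ sets of size $K$, such that every algorithm errs on one of them with probability at least $(1-p)/2$. One may take $d=h=\lceil2/f\rceil+1$.*

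*Proof.* Split a set $R$ of $K-2$ vertices into $\lceil2/f\rceil$ parts, each of size at most $fK-2$. Take three further vertices $q,u,v$. Extend each part to a community of size $K$ by adding $u$, $v$ and new private vertices. The last community is $R\cup\{q,u\}$ in one family and $R\cup\{q,v\}$ in the other.

The two graphs differ only in that one has the edge $qu$ and the other has $qv$. So their samples can be coupled to agree with probability $1-p$. □

## B. PROOFS OF THEOREMS

We fix the constants, state five lemmas, derive the theorems, and then prove the lemmas.

**Constants.** In proving Theorem 1, we may enlarge $d$ to an integer. Let $m$ be as in Theorem 3, and set
$$\gamma=\min\Big\{\frac\xi9,\frac g{20}\Big\},\qquad \mu=\frac\gamma m,\qquad \ell=m\Big\lceil\frac{2md}{\mu}\Big\rceil,\qquad \eta=\frac{\gamma}{3\lceil\ln(1/\gamma)\rceil},$$
$$\tau=\frac{\eta}{m+1},\qquad\rho=\frac\tau4,\qquad c=\frac{16d}\rho,\qquad b=\Big\lceil\frac{4md^2}{\mu^2}\Big\rceil,\qquad m_1=m\,2^{2^b}.$$
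Take $\epsilon>0$ sufficiently small in terms of all of these. Then take $k$ with $2d\theta^k\le\epsilon^3/4$.

Write $\lambda=pK\ge\ln K$. Constants in $O(\cdot)$ depend only on $f,d,\xi$. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $n$, $\mathcal C$, $p$ and $H$. By the row-sum constraint and symmetry, each window has at most $2dK$ vertices, and each vertex lies in at most $2dK$ windows.

**Properties of the sample.** Let $A_C$ be the adjacency matrix of $\hat G[C]$, and let $J$ be the all-ones matrix. A community $C$ is *regular* if $\|A_C-pJ\|\le\lambda^{3/4}$ in operator norm.

A vertex set is *simple* if it is a Boolean combination of at most $\ell$ communities. For $v\in C$, the pair $(v,C)$ is *good* if both of the following hold, and *bad* otherwise:

- $\hat G[C]$ has maximum degree at most $8d\lambda$;
- for every simple $U$ with $|C\setminus U|\ge(g-5\gamma)K$, the vertex $v$ has at least $2\eta\lambda$ sampled neighbors in $C\setminus U$.

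These notions depend on $\hat G$ but not on $H$.

**Lemma 1.** *A given community is irregular with probability at most $dKe^{-\Omega(\lambda^{3/2})}$. A given pair is bad with probability $O(e^{-(g-8\gamma)\lambda})$.*

The remaining lemmas are deterministic and hold for every observation. A window is *clean* if it meets no irregular community. A member of $\mathcal L$ is *clean* if its window is clean.

**Lemma 2.** *Let $C$ be a regular community and $W$ a clean window.*

*(a) Every $X\in\mathcal X$ has $\sum_{u,v\in C}(1-X_{uv})=O(\lambda^{-1/4}K^2)$.*

*(b) If $s\in[0,1]^C$ and $\|s\|_1\le\tau K/2$, then at most $o(1)\|s\|_1$ vertices $v\in C$ have $(A_Cs)_v\ge\tau\lambda$.*

*(c) The graphs $G_W$ and $G[W]$ differ in $o(K^2)$ pairs.*

For a clean $F\in\mathcal L$, call a community $D$ *heavy* if $|D\cap F|\ge\mu K$. There are at most $2md/\mu\le\ell/m$ heavy communities. Let $\Gamma_F(v)$ be the union of those that contain $v$, and define
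$$F^*=\{v:|F\setminus\Gamma_F(v)|<(g-2\gamma)K\}.$$
This set is a Boolean combination of the heavy communities, and by (F1) it lies in their union. It serves as the target for $S_F$, even when $F$ is a false clique. The non-heavy communities containing a vertex cover at most $m\mu K=\gamma K$ vertices of $F$, so
$$v\notin F^*\ \Longrightarrow\ |F\setminus\Gamma(v)|\ge(g-3\gamma)K. \tag{2}$$
For an unclean $F$, put $F^*=\emptyset$.

**Lemma 3.** *Let $F\in\mathcal L$ be clean, and let $D$ be a community.*

*(a) $|F\triangle F^*|\le\epsilon K$. In particular, distinct clean members have distinct sets $F^*$.*

*(b) If $|F\triangle D|\le3\epsilon K$, then $F^*=D$.*

*(c) Either $F^*=D$ or $|D\setminus F^*|\ge(g-5\gamma)K$.*

*(d) Each vertex lies in $E^*$ for at most $m_1$ members $E\in\mathcal L$.*

Let $b_C$ be the number of bad pairs $(v,C)$. A community $C$ is *safe* if $b_C\le\epsilon K$ and every window meeting $C$ is clean.

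**Lemma 4.** *Every safe community $C$ is regular, and there is a unique clean $F_C\in\mathcal L$ with $F_C^*=C$.*

We count missing members, false members and defects of the sample by
$$M=\sum_{C\text{ safe}}|C\setminus S_{F_C}|,\qquad P=\sum_{F\in\mathcal L}|S_F\setminus F^*|,$$
$$B=\sum_{C}b_C+\sum_{C\text{ unsafe}}|C|+3dK\cdot\#\{F\in\mathcal L\text{ unclean}\}.$$

**Lemma 5.** *After the last round of Algorithm 2, $M+P=O(B)$.*

*Proof of Theorem 1.* We first show that $\mathrm{err}(H)=O(B)$. If $C$ is safe and $S_{F_C}=C$, then a private vertex of $C$ causes it to be output. So at most $B+M+P$ communities are missed.

Now consider an output $S_F$ that is not a community. At most $B$ such $F$ are unclean, and at most $P$ have $S_F\not\subseteq F^*$. Among the rest, if $F^*$ is a community, then that community is unsafe or contributes to $M$. By Lemma 3(a), this accounts for at most $B+M$ members.

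In the remaining case, $F$ is clean, $S_F\subseteq F^*$ and $F^*\notin\mathcal C$. Let $q\in S_F$ have all its $H$-neighbors in $S_F$, and let $D$ be a community containing $q$. The set $F^*$ is simple, and $|D\setminus F^*|\ge(g-5\gamma)K$ by Lemma 3(c). Since $q$ has no sampled neighbor in $D\setminus F^*$, the pair $(q,D)$ is bad. By Lemma 3(d), each bad pair arises in this way at most $m_1$ times. Lemma 5 now gives $\mathrm{err}(H)=O(B)$.

Next we bound $B$ in terms of $\hat G$ alone. Let $N_{\rm bad}$ and $N_{\rm irr}$ count the bad pairs and the irregular communities. An irregular community meets at most $2d^2K^2$ windows. Each window produces at most $(2dK)^k$ candidates and meets at most $2mdK$ communities. Also, the communities with $b_C>\epsilon K$ have total size at most $(d/\epsilon)N_{\rm bad}$. Hence, for every $H$,
$$B\le(1+d/\epsilon)N_{\rm bad}+K^{O(1)}N_{\rm irr}.$$
There are at most $mn$ pairs and at most $n$ communities, and $K\le e^\lambda$. By Lemma 1, the right side has expectation $O(ne^{-(g-8\gamma)\lambda})$. Since $9\gamma\le\xi$ and $\lambda\to\infty$, the theorem follows. □

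*Proof of Theorem 2.* Put $\nu=\lceil gK\rceil$. In both parts we choose the family at random, and averaging then yields a fixed family.

(a) Fix disjoint sets $I$ and $U$ of sizes $K-\nu$ and $2\nu$. Let $(A,A')$ be a uniform ordered partition of $U$ into halves, and take the communities $I\cup A$ and $I\cup A'$. For large $K$ this is an $(f,d,K)$-family. All partitions give the same number of edges. So, given $\hat G$, the partition is uniform among those with no sampled edge between the halves.

Call a vertex of $U$ *silent* if it has no sampled neighbor in $U$. The number of silent vertices in one half has mean $\omega=\nu(1-p)^{\nu-1}\ge K^{\zeta-o(1)}$, and its variance is at most $\omega+\omega^2p/(1-p)$. By Chebyshev's inequality, with probability $1-o(1)$ each half has at least $j=\lceil K^{\zeta/2}\rceil$ silent vertices.

Redistributing these vertices gives at least $\binom{2j}{j}\ge2^j$ partitions consistent with $\hat G$. A given set is a community for at most two of them. The probability of outputting a community is therefore at most $o(1)+2^{K^{\zeta/3}+1-j}=o(1)$.

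(b) Now fix $I,A,A'$ with the sizes above. Put $\beta=\min\{\xi/4,(d-2+f)/2,1/2\}$, and add $j=\lceil\beta K\rceil$ new vertices. Assign each to one of the two communities by a fair coin. For large $K$ this is an $(f,d,K)$-family on at most $3K$ vertices.

Let $\mathcal E$ be the event that some new vertex has no sampled neighbor outside $I$. Expose the edges to $A\cup A'$ first, and then the edges among the new vertices. Since $j(1-p)^\nu\le j/K\le1$,
$$\Pr(\mathcal E)\ge\big(1-(1-(1-p)^\nu)^j\big)(1-p)^j\ge\tfrac12\,j(1-p)^{\nu+j}.$$
On $\mathcal E$, switching the first such vertex pairs up the assignments consistent with $\hat G$. The switch changes the number of edges of $G$ by at most $j$, so paired likelihoods have ratio at least $(1-p)^j$. Every assignment thus has posterior probability at most $1-\frac12(1-p)^j$. It follows that every algorithm errs with probability at least $\frac14j(1-p)^{\nu+2j}$.

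Take independent disjoint copies of this construction, with $n$ vertices in total. The expected number of errors is at least $(\beta/12)\,n(1-p)^{\nu+2j}$. We have $\nu+2j\le(g+\xi/2)K+3$, $p=o(1)$ and $pK\to\infty$. So this is at least $ne^{-(g+\xi)pK}$ for large $K$. □

*Proof of Lemma 1.* We use the following consequence of [7, Corollary 3.12 and Remark 3.13]. Let $Y$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1 in absolute value. If the variances in each row sum to at most $\varsigma^2$, then $\Pr(\|Y\|\ge5\varsigma+x)\le Ne^{-c_0x^2}$ for all $x\ge0$, where $c_0>0$ is absolute. The first claim follows with $Y=A_C-\mathbb EA_C$, $\varsigma^2=d\lambda$ and $x=\lambda^{3/4}/2$, because $\|\mathbb EA_C-pJ\|=p$.

For the second claim, we use the bound $\Pr(\mathrm{Bin}(N,p)\ge x)\le(eNp/x)^x$. The degree condition fails with probability at most $dK(e/8)^{8d\lambda}=O(e^{-\lambda})$.

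Choose a constant $\sigma>0$ with $\ell\sigma\le\gamma$ and $(e\sigma\ell/\eta)^{\eta/\ell}\le e^{-2}$. Call a community $D$ *small* if $|D\cap C|<\sigma K$, and *large* otherwise. At most $mdK$ communities meet $C$. So, except with probability $mdKe^{-2\lambda}=O(e^{-\lambda})$, the vertex $v$ has fewer than $\eta\lambda/\ell$ sampled neighbors in $D\cap C$ for every small $D$.

At most $md/\sigma$ communities are large, so they have $O(1)$ Boolean combinations $U'$. Suppose that $|C\setminus U'|\ge(g-6\gamma)K$, and let $N'$ count the sampled neighbors of $v$ in $C\setminus U'$. Markov's inequality applied to $\gamma^{N'}$ gives
$$\Pr(N'\le3\eta\lambda)\le\gamma^{-3\eta\lambda}\,e^{-(1-\gamma)((g-6\gamma)\lambda-1)}\le e^{1-(g-8\gamma)\lambda}.$$

Assume that none of these failures occurs, and let $U$ be simple with $|C\setminus U|\ge(g-5\gamma)K$. Replace each small community in its formula by the empty set, obtaining $U'$. The sets $U$ and $U'$ differ only inside at most $\ell$ small communities. Hence $|C\setminus U'|\ge(g-6\gamma)K$, and $v$ has at least $3\eta\lambda-\eta\lambda$ sampled neighbors in $C\setminus U$. □

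*Proof of Lemma 2.* (a) The matrix $Y=J-X[C]$ vanishes on the sampled edges. By the factorization of $X$, its nuclear norm is at most $(2^m+1)|C|$. Therefore
$$p\sum_{u,v\in C}Y_{uv}=\langle Y,\,pJ-A_C\rangle\le(2^m+1)\,dK\lambda^{3/4}.$$
Dividing by $p=\lambda/K$ proves the claim.

(b) At each such $v$, the vector $(A_C-pJ)s$ has entry at least $\tau\lambda/2$. Its squared norm is at most $\lambda^{3/2}\|s\|_1$. So there are at most $4\tau^{-2}\lambda^{-1/2}\|s\|_1$ such vertices.

(c) The communities with at most $\lambda^{-1/8}K$ vertices in $W$ together contain at most $\lambda^{-1/8}K\cdot m|W|$ ordered pairs of $W$. There are $O(\lambda^{1/8})$ other communities, and all of them are regular. By (a),
$$\sum_{u,v\in W}G_{uv}(1-X^W_{uv})=O(\lambda^{-1/8}K^2).$$
Since $G\in\mathcal X$ and $X^W$ is a minimizer, $\sum_{u,v\in W}(1-G_{uv})X^W_{uv}$ is no larger than this sum. Each pair on which the two graphs differ contributes at least $1/2$ to one of the sums. □

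*Proof of Lemma 3.* By (F2) and Lemma 2(c),
$$F\text{ contains at most }2\epsilon^2K^2\text{ ordered pairs that are nonadjacent in }G. \tag{3}$$

(a) By (2) and (3), $|F\setminus F^*|\le4\epsilon^2K/g$. For the other difference, let $X$ witness (F3), and put
$$e(v)=\sum_{\text{heavy }C\ni v}\ \sum_{x\in C}(1-X_{vx}).$$
Heavy communities meet the window of $F$, so they are regular. Lemma 2(a) then gives $\sum_ve(v)=o(K^2)$.

If $v\in F^*\setminus F$, then $\sum_{x\in F}(1-X_{vx})\le(g-2\gamma)K+e(v)$. Such a vertex contributes at least $\gamma K-e(v)$ to the sum in (F3). Hence $|F^*\setminus F|\le2\epsilon^2K/\gamma$. For small $\epsilon$, the two bounds total at most $\epsilon K$. Distinctness follows from step 4 of Algorithm 1.

(b) The community $D$ is heavy. For $v\in D$ we have $|F\setminus\Gamma_F(v)|\le3\epsilon K$, so $v\in F^*$. For $v\notin D$, condition (A2) gives $|F\setminus\Gamma_F(v)|\ge(g-3\epsilon)K$, so $v\notin F^*$.

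(c) Suppose that $|D\setminus F^*|<(g-5\gamma)K$. Then $|D\setminus F|<(g-4\gamma)K$ by (a). By (A2), every vertex of $F\setminus D$ has at least $4\gamma K$ non-neighbors in $F$. So (3) gives $|F\setminus D|\le\epsilon K$. With (F1), this implies that $D$ is heavy and that $D\subseteq F^*$. Hence $|D\setminus F|\le\epsilon K$, and (b) gives $F^*=D$.

(d) If $x\in E^*$, then $E$ is clean, and one of the at most $m$ communities $C\ni x$ is heavy for $E$. Fix $C$, and let
$$R_C=\{v:|\Gamma(v)\cap C|\ge\mu K/2\}.$$
Counting edges gives $|R_C|\le2d^2K/\mu$. Each vertex of $E\setminus R_C$ has at least $\mu K/2$ non-neighbors in $E\cap C$. By (3) applied to $E$, we get $|E\setminus R_C|\le4\epsilon^2K/\mu\le\mu K/2$.

Thus every community that is heavy for $E$ has at least $\mu K/2$ vertices in $R_C$. At most $b$ communities have this property, and they are determined by $C$. So there are at most $2^{2^b}$ possibilities for $E^*$, and by (a) each occurs at most once. □

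*Proof of Lemma 4.* Since $u\in W_u$ for all $u$, some window meets $C$. That window is clean, so $C$ is regular. By Lemma 2(a), some $u\in C$ has $|C\setminus W_u|=o(K)$. The window $W=W_u$ is clean.

By Lemma 2(c), all but $o(K)$ vertices $x\in C$ lie in $W$ and have a $G_W$-neighborhood that differs from $\Gamma(x)\cap W$ in $o(K)$ vertices. A uniform tuple from $C^k$ consists of such vertices with probability $1-o(1)$. Its expected number of common $G$-neighbors in $W\setminus C$ is at most $2dK\theta^k\le\epsilon^3K/4$. By Markov's inequality, some tuple yields a set $F$ with $|F\triangle C|\le\epsilon^3K$.

This set satisfies (F1). It has at most $(4d\epsilon^3+o(1))K^2$ ordered pairs that are nonadjacent in $G_W$, so it satisfies (F2). For (F3), take $X=G$. Vertices outside $C$ contribute zero by (A2), and the vertices of $C\setminus F$ contribute at most $\epsilon^3K^2$ in total. So $F$ is a candidate.

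By maximality, some $F_C\in\mathcal L$ has $|F_C\triangle C|\le3\epsilon K$. Its window meets $C$ and is therefore clean. Lemma 3(b) gives $F_C^*=C$, and Lemma 3(a) gives uniqueness. □

*Proof of Lemma 5.* Consider one round. Let $S_F,Q,M,P$ refer to its start, and let $M',P'$ be the counts at its end. The update rule ensures that $|S_F\setminus F|\le\rho K$ for all $F$. We also prove by induction on the rounds that
$$|C\setminus S_{F_C}|\le\rho K\quad\text{for every safe }C. \tag{4}$$
This holds initially, and after a reset, because $\epsilon\le\rho$.

*Step 1: unreliable vertices.* Let $Z$ be the union of the unsafe communities and of the sets $C\setminus S_{F_C}$ for safe $C$. Then $|Z|\le M+B$. Put
$$z_F^0=|(S_F\cap Z)\setminus Q|,\qquad z_F=|S_F\cap(Z\cup Q)|.$$
A vertex outside $Q$ lies in at most $2m_1$ estimates. For a vertex in $Q$, Lemma 3(d) shows that at least half of its occurrences in estimates are counted by $P$. Hence
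$$\sum_Fz_F^0\le2m_1(M+B),\qquad\sum_Fz_F\le2m_1(M+P+B). \tag{5}$$

*Step 2: false members and resets.* Let $F$ be clean, and let $(a,s,y)$ be the optimum found for $F$. For $v\notin F^*$, put
$$t(v)=\{F_C: C\text{ is safe and }v\in C\}.$$
By (2) and Lemma 3(a), these sets leave at least $(g-3\gamma-m\epsilon)K$ vertices of $F$ uncovered. So $t(v)$ is a partial cover of $F$.

If $x\notin Z$ is an $H$-neighbor of $v$, then $x$ and $v$ share a community $C$. This community is safe, and $x\in S_{F_C}$. Thus $S(t(v))$ contains all $H$-neighbors of $v$ outside $Z$.

This gives two feasible solutions. For the first, start from the optimum, assign each $v\notin F^*$ entirely to $t(v)$, and raise $s$ to 1 on $S_F\cap Z$. Optimality gives $\sum_{v\notin F^*}a_v\le cz_F^0$, and so
$$|T\setminus F^*|\le2cz_F^0. \tag{6}$$
For the second, assign each $v\notin F^*$ to $t(v)$, set $a=1$ on $F^*$, and let $s$ be the indicator of $S_F\cap(Z\cup Q)$. Comparing with it shows that the optimum satisfies
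$$\sum_va_v+c\|s\|_1\le|F^*|+cz_F. \tag{7}$$

We claim that a reset forces $z_F\ge\rho K/(4c)$. If $\|s\|_1>\rho K$, this follows from (7), since $c\rho=16d$ and $|F^*|\le3dK$. If $|T\setminus F|>\rho K$, it follows from (6) and Lemma 3(a). With $\kappa=4c\epsilon/\rho$, the error left by a reset is therefore
$$|F\triangle F^*|\le\epsilon K\le\kappa z_F. \tag{8}$$

*Step 3: missing members.* Let $C$ be safe, and suppose that $F=F_C$ is not reset. Define
$$Y_0=C\setminus S_F,\qquad Y_E=(C\cap S_E)\setminus(E^*\cup Q)\quad(E\in\mathcal L).$$
Each of these sets has at most $(\rho+\epsilon)K\le\tau K/2$ vertices. For $Y_0$ this follows from (4), and for clean $E$ from Lemma 3(a). An unclean $E$ is disjoint from the safe community $C$, so in that case $Y_E\subseteq S_E\setminus E$.

Let $w_C=|Y_0|+\sum_E|Y_E|$. The sets $Y_E$ avoid $Q$, so $w_C=O(K)$. Summing over the safe communities gives
$$\sum_Cw_C\le M+mP. \tag{9}$$

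Call $v\in C$ *intact* if $(v,C)$ is good and $v$ has fewer than $\tau\lambda$ sampled neighbors in $Y_0$ and in each $Y_E$. By Lemma 2(b), the number $u_C$ of vertices of $C$ that are not intact satisfies
$$u_C\le b_C+o(1)\,w_C. \tag{10}$$

Let $v$ be intact, and let $t$ be a partial cover of $F$. The set $U=\bigcup_{E\in t}E^*$ is simple, and
$$|C\setminus U|\ge(g-4\gamma)K-(m+1)\epsilon K\ge(g-5\gamma)K.$$
So $v$ has at least $2\eta\lambda$ sampled neighbors in $C\setminus U$. Remove those in $Y_0$ and those in the sets $Y_E$ with $E\in t$. Since $(m+1)\tau=\eta$, a set $N_t$ of at least $\eta\lambda$ neighbors remains.

Each $x\in N_t$ lies in $S_F$, and either $x\in Q$ or $x\notin S(t)$. The constraints of the program therefore give $s_x\ge\sum_{t:\,x\in N_t}y_{v,t}$ for every sampled neighbor $x\in C\cap S_F$. Let $\bar s$ be the vector on $C$ that equals $s$ on $C\cap S_F$ and is zero elsewhere. Summing over $x$ yields
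$$(A_C\bar s)_v\ge\eta\lambda(1-a_v)\quad\text{for every intact }v. \tag{11}$$

An intact $v\notin T$ thus has $(A_C\bar s)_v\ge\eta\lambda/2\ge\tau\lambda$. There was no reset, so $\|s\|_1\le\rho K$, and Lemma 2(b) gives
$$|C\setminus T|\le u_C+o(1)\|s\|_1. \tag{12}$$
By (10) and safety, the right side is at most $\epsilon K+o(K)$. This proves (4) for the next round.

We also need a sharper bound on $\|s\|_1$. If any vertex is intact, then the degrees in $\hat G[C]$ are at most $8d\lambda$. Summing (11) over the intact vertices therefore gives
$$\sum_{v\in C}(1-a_v)\le u_C+\frac{8d}{\eta}\|s\|_1\le u_C+\frac c2\|s\|_1.$$
If no vertex is intact, this inequality is trivial. Combining it with (7), where $F^*=C$, gives $\|s\|_1\le2z_F+u_C$. By (10) and (12),
$$|C\setminus T|\le2b_C+o(1)(w_C+z_F). \tag{13}$$

*Step 4: contraction.* Put $\kappa'=3m_1\kappa$. Sum (13) or (8), whichever applies, over the safe communities. By (5) and (9), for large $K$,
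$$M'\le2B+\kappa'(M+P+B).$$
Next sum (6) or (8) over the clean members of $\mathcal L$. Each unclean member has an estimate of size at most $3dK$, so
$$P'\le B+4cm_1(M+B)+\kappa'(M+P+B).$$

Let $\Lambda=16cm_1$ and $\Phi=\Lambda M+P$. The constants $c$, $\rho$ and $m_1$ were fixed before $\epsilon$, so we may assume that $(\Lambda+1)\kappa'\le1/4$. The last two inequalities then give
$$\Lambda M'+P'\le\tfrac12\Phi+O(B).$$
Initially $\Phi=O(n^{k+2})$. After $n\ge K_0$ rounds, we therefore have $M+P<1+O(B)$. Since $M$, $P$ and $B$ are nonnegative integers, $M+P=O(B)$. □
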